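# Lossless Symmetrization of Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian neural network with an invariant variational distribution makes exactly equivariant predictions, and Dong, Flinth and Gerken showed that training on augmented data preserves this invariance. This suggests that one invariant Gaussian could replace an ensemble. We determine when it can, for every finite permutation group $G$. Let $\kappa(G)$ be the least number of neurons on which weight sharing can express the symmetry $G$ and no larger one. We prove that the group average of any Bayesian ReLU network is realized, to any accuracy, by an invariant mean-field Gaussian after adding $\kappa(G)^{O(1)}$ neurons. This overhead does not depend on the size of the network, and it is optimal up to a polynomial for every group. The symmetrization also commutes with training: one run of gradient descent on invariant Gaussians tracks the group average of an arbitrary unconstrained run. The cost is polynomial for sets and graphs, and exponential for alternating groups. The main tool is a polynomial-size weight-shared network that turns independent noise into a uniform element of any 2-closed group.

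## 1 Introduction

Infinite ensembles trained on augmented data are exactly equivariant, even though their members are not [2, 3]. Dong, Flinth and Gerken [1] proposed to obtain the same effect from a single Bayesian neural network (BNN). They identified a set $H_G$ of natural parameters whose predictive maps are equivariant, and proved that gradient descent on the augmented variational objective never leaves it.

Their theorem leaves open what is lost by working in $H_G$. A mean-field Gaussian is invariant only if its means and variances obey the weight sharing of a layerwise equivariant network, while the members of an ensemble are unconstrained. The three ways of entering $H_G$ in [1] all have a price. Geometric averaging and projection alter the learned function, and they lowered accuracy in the reported experiments. Orbit expansion multiplies the width by $|G|$, which is $r!$ for graphs on $r$ vertices.

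We ask whether every BNN can be moved into $H_G$ so that it computes its own group average, and how many neurons this takes. We obtain the following results.

- We construct a lossless symmetrization for every finite permutation group. It adds $\kappa(G)^{O(1)}$ neurons, whatever the size of the network (Theorem 3.3).
- We prove a lower bound that matches up to a polynomial, for every group (Theorem 3.5). Full covariances reduce the cost by at most a polynomial.
- We show that gradient descent in $H_G$ reproduces the group average of any unconstrained run. We also show that the constraint costs only $O(\log^2N/N)$ in the variational objective (Theorem 3.7).

## 2 Related Work

**Substitutes for ensembles.** Variational inference [1] and stochastic weight averaging [4] have both been analyzed as cheaper sources of equivariance. These works study how equivariant the trained model is. We study which models remain available under exact invariance.

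**Unintended symmetries.** Weight sharing can enforce a larger group than intended [5]. Maron et al. [6] showed that 2-closedness is necessary for universality of first-order invariant networks, and that alternating groups require tensors of linear order. Hume, Bamberger and Bronstein [7] treat such effects systematically. Our lower bounds adapt this known mechanism to Gaussian weights. The main new result is its converse. Regular hidden layers give universality for all finite groups [8], but use at least $|G|$ neurons.

**Symmetrization by noise.** Equivariant maps of invariant noise were studied by Bloem-Reddy and Teh [9], and random node features make graph networks universal [10]. The closest construction to ours is that of Kim et al. [11], generalized by Cornish [12]. It samples a group element equivariantly and applies an unconstrained network in that frame. We use the same outline, including the idea of sorting noise. The samplers in [11] are designed for particular groups, such as symmetric and orthogonal groups. We give one of nearly optimal size for every finite permutation group.

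**Symmetric circuits and isomorphism testing.** Deterministic symmetric circuits need exponential size for some polynomial-time graph properties [13, 14, 15]. Permutation-symmetric circuits with noisy gates are considered in [16]. Sampling a group element symmetrically leads to an isomorphism problem, for which Babai's algorithm [17] would give a quasi-polynomial bound. We obtain a polynomial bound by reducing it to the solvable case, settled by Luks [18, 19].

## 3 Theory

We first identify the extra symmetries that an invariant Gaussian must have (Section 3.2). We then show that they are the only obstruction to symmetrization (Section 3.3), and finally turn to training (Section 3.4).

### 3.1 Preliminaries

**Networks and group actions.** A finite group $G$ acts on nonempty finite sets $X$ and $Y$ of input and output coordinates, faithfully on $X$. We put $d=|X|+|Y|$ and $(gx)_\alpha=x_{g^{-1}\alpha}$.

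A *network* is a directed acyclic graph on a finite set $V\supseteq X\sqcup Y$ of neurons. Each non-input neuron computes
$$z_v=\sigma_v\Big(b_v+\sum_{u\to v}w_{uv}z_u\Big),\qquad \sigma_v\in\{\mathrm{id},\mathrm{ReLU}\}.$$
We write $f(x;\theta)$ for the output, where $\theta$ collects the weights and biases.

A *$G$-network* carries an action of $G$ on $V$ that extends the given action and preserves edges and activations. This induces a permutation representation $\rho$ on the parameters, with $f(gx;\rho(g)\theta)=gf(x;\theta)$. This is the compatibility condition of [1].

**Variational inference.** We write $q_\eta$, $\eta\in H$, for the mean-field Gaussian with natural parameters $(\mu_i/\sigma_i^2,\,-1/(2\sigma_i^2))$. Its predictive map is $F_\eta(x)=\mathbb E_{q_\eta}f(x;\theta)$. On a $G$-network, $H_G$ is the set of $\eta$ for which $q_\eta$ is $\rho$-invariant.

For an augmented dataset $\mathcal D_{\rm aug}$ of size $N$ and the loss $\ell(y,u)=-\log p(y\mid u)$, the objective is
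$$\mathcal L_\beta(\eta)=\frac1N\sum_{(x,y)\in\mathcal D_{\rm aug}}\mathbb E_{q_\eta}\,\ell(y,f(x;\theta))+\beta D_{\rm KL}(q_\eta\Vert p_0).$$
For $\beta=1/N$ this is the negative ELBO divided by $N$.

**Notation.** The group average of a map $\varphi$ is $\mathcal S_G\varphi(x)=|G|^{-1}\sum_g g\varphi(g^{-1}x)$. We use the maximum norm and put $\|\varphi\|_R=\sup_{\|x\|\le R}\|\varphi(x)\|$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Invariant Gaussians inherit the closure of the group

**Definition 3.1 (Closure).** Let $\Omega\supseteq X\sqcup Y$ be a finite $G$-set. The *2-closure* of $G$ on $\Omega$ is the group of permutations of $\Omega$ that preserve every $G$-orbit on $\Omega^2$. We write $\operatorname{cl}_\Omega(G)$ for its restriction to $X\sqcup Y$, and set
$$\kappa(G)=\min\{|\Omega|:\operatorname{cl}_\Omega(G)=G\}.$$

A permutation group is *2-closed* if it equals its 2-closure. Every 2-closure is 2-closed.

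We have $d\le\kappa(G)\le d+|G|$. Indeed, after adding a regular orbit, an element of the 2-closure that fixes one point of this orbit fixes everything.

**Proposition 3.2 (Inherited symmetry).** *Let $q$ be an invariant distribution on the parameters of a $G$-network with neuron set $V$. Its predictive map is equivariant under*

1. *$\operatorname{cl}_V(G)$, if $q$ is a mean-field Gaussian;*
2. *$\operatorname{cl}_{V\sqcup V^2}(G)$, if $q$ is any Gaussian, possibly singular.*

*Proof.* An element $h$ of the 2-closure on $V$ agrees with some element of $G$ on any two given neurons. So it is an automorphism of the network, and it preserves all means and variances.

An element of the 2-closure on $V\sqcup V^2$ preserves the two coordinate projections, so it acts entrywise on $V^2$. It therefore agrees with some element of $G$ on any four neurons, and also preserves all covariances.

In both cases $q$ is $\rho(h)$-invariant. Take expectations in $f(hx;\rho(h)\theta)=hf(x;\theta)$. ∎

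### 3.3 The closure is the only obstruction

**Theorem 3.3 (Lossless symmetrization).** *Let $\Omega\supseteq X\sqcup Y$ be a $G$-set with $n$ points, and let $\bar G=\operatorname{cl}_\Omega(G)$. Every network $f(x;\theta)$ extends to a $G$-network $\tilde f(x;a,\theta)$ with at most $n^C$ additional neurons and parameters, on which $G$ fixes $\theta$, such that the following holds.*

*There are invariant natural parameters $\zeta_\gamma$, $\gamma\ge2$, for the additional parameters $a$, and a function $g(a)$ that is uniform on $\bar G$ under each $q_{\zeta_\gamma}$. For all $\eta$, all $p\ge1$ and all $\gamma\ge\max(2,R)$,*
$$\mathbb E_{a\sim q_{\zeta_\gamma},\,\theta\sim q_\eta}\big\|\tilde f(\cdot\,;a,\theta)-g(a)f(g(a)^{-1}\cdot\,;\theta)\big\|_R^p\le \frac A\gamma,\tag{1}$$
*where $A$ does not depend on $\gamma$. In particular, $\tilde\eta=(\zeta_\gamma,\eta)$ lies in $H_G$, and*
$$\|\tilde F_{\tilde\eta}-\mathcal S_{\bar G}F_\eta\|_R\le A/\gamma .$$

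No symmetry is assumed of $f$ or $\eta$. Since (1) couples the random functions themselves, it also controls predictive uncertainties and correlations between inputs. The proof is in Appendix B.

The construction leaves one layer of biases standard Gaussian. Their ranks give a random labelling of those neurons, and the network must compute a group element from this labelling. It cannot compare the labelling with a fixed one, because a fixed labelling would violate the weight sharing. The next theorem shows that invariant relations suffice.

**Theorem 3.4 (Frame recovery).** *Let $K\le\operatorname{Sym}(\Omega)$ be 2-closed, with $|\Omega|=n\ge2$. There are a $K$-set $\Lambda\supseteq\Omega$ with $M\le n^C$ points and a Boolean circuit of size at most $n^C$ with the following property.*

*Let $O_1,O_2,\dots$ be the $K$-orbits on $\Lambda^3$. For every bijection $\pi:\Lambda\to[M]$, the circuit takes the relations $\pi(O_1),\pi(O_2),\dots$ as input and returns a map $\tau:\Omega\to[M]$ of the form $\tau=\pi k|_\Omega$ with $k\in K$.*

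The proof, in Appendix A, removes one minimal normal subgroup at a time. The centralizers of this subgroup on its orbits form a set on which the quotient group acts, and this set is no larger than the original one. Once the subgroup and these centralizers have been identified, each orbit is identified up to the centre of its centralizer. The remaining ambiguity can therefore be kept solvable, although $K$ is arbitrary.

We now define $\operatorname{cost}(G)$ as the least $m$ with the following property. For every network with $s$ neurons and all $\eta$, $R$ and $\varepsilon>0$, some $G$-network with at most $s+m$ neurons has an $\tilde\eta\in H_G$ with $\|\tilde F_{\tilde\eta}-\mathcal S_GF_\eta\|_R\le\varepsilon$.

**Theorem 3.5 (Cost of equivariance).**

1. *For every $G$,*
$$\kappa(G)-d^C\le\operatorname{cost}(G)\le\kappa(G)^C .$$
*The lower bound already holds for $R=d$ and $\varepsilon=1/3$. If arbitrary invariant Gaussians are allowed, it holds with $\sqrt{\kappa(G)/2}$ in place of $\kappa(G)$.*
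2. *Let $\varphi$ be a $G$-equivariant map on $\{\|x\|\le R\}$ computed by an unconstrained network with $s$ neurons. Let $\kappa_\varphi$ be the least $|\Omega|$ for which $\varphi$ is $\operatorname{cl}_\Omega(G)$-equivariant. The smallest $G$-network whose predictive maps over $H_G$ approximate $\varphi$ arbitrarily well has between $\kappa_\varphi$ and $s+\kappa_\varphi^C$ neurons.*

The proof is in Appendix C. Thus a family of groups admits lossless symmetrization at cost polynomial in $d$ if and only if $\kappa(G)$ is polynomial in $d$.

### 3.4 Symmetrization commutes with training

**Assumption 3.6.** The prior is $\mathcal N(0,I)$ on all parameters, including the additional ones. Training inputs satisfy $\|x\|\le R$. The loss satisfies $\ell(gy,gu)=\ell(y,u)$ and, for all training labels,
$$|\ell(y,u)-\ell(y,u')|\le c\,(1+\|u\|+\|u'\|)\,\|u-u'\|.$$

This covers softmax classification and Gaussian regression with bounded labels.

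**Theorem 3.7 (Training in $H_G$).** *Suppose Assumption 3.6 holds, and let $\Omega$ attain $\kappa(G)$.*

1. ***Dynamics.*** *Let $\eta_0,\dots,\eta_T\in H$ be gradient descent iterates for $\mathcal L_\beta$ on $f$, from any initialization. Run gradient descent with the same step size on all natural parameters of $\tilde f$, starting at $(\zeta_\gamma,\eta_0)$. For all large $\gamma$, the iterates $\tilde\eta_t$ lie in $H_G$ and satisfy*
$$\max_{t\le T}\|\tilde F_{\tilde\eta_t}-\mathcal S_GF_{\eta_t}\|_R\le A\gamma^{-1/4},$$
*with $A$ independent of $\gamma$.*
2. ***Objective.*** *For $\gamma\ge\max(2,R)$, there is an extension of $f$ with at most $\kappa(G)^C\log\gamma$ additional neurons such that, for every $\eta$,*
$$\inf_{H_G}\tilde{\mathcal L}_\beta\le\mathcal L_\beta(\eta)+\beta\,\kappa(G)^C\log^2\gamma+A\gamma^{-1/2}.$$
*Here $A$ depends only on $G,\Omega,f,\eta,R$ and $c$. For $\beta=1/N$ and $\gamma=N^2$, the excess is $O(\log^2N/N)$.*

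The proof is in Appendix D.

When $f$ is itself a $G$-network, gradient descent commutes with the group action [1, Theorem 3.7]. Then $\mathcal S_GF_{\eta_t}$ is the prediction of an ensemble of $|G|$ runs, started from all transforms of $\eta_0$. A single run in $H_G$ reproduces this ensemble.

The group acts trivially on $\theta$. So if $\zeta_\gamma$ is frozen, every optimizer stays exactly in $H_G$, including stochastic and adaptive ones.

## 4 Examples

**Sets and graphs.** Let $\operatorname{Sym}(r)$ act on $X=[r]$ or $X=[r]^2$, with a scalar output. Both actions are 2-closed. In the second, an element of the 2-closure preserves the diagonal and the two projections onto it, so it is induced by a permutation of $[r]$. Hence $\kappa=d$, and the cost is polynomial in $r$. More generally, $\kappa(G)=d$ whenever $G$ is the automorphism group of a coloured digraph on $X\sqcup Y$.

**Alternating groups.** Passing to a subgroup of index two can make the cost exponential. The following is a version of the argument in [6] for arbitrary hidden permutation actions.

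**Proposition 4.1.** *For $\operatorname{Alt}(r)$ acting on $X=[r]$ with a scalar output, and $r\ge10$, we have $\kappa\ge\binom r{\lfloor r/4\rfloor}$.*

*Proof.* Let $\Omega$ be smaller. By [20, Theorem 5.2A], every $v\in\Omega$ has a support $J_v\subset[r]$ with $|J_v|<r/4$: each even permutation that fixes $J_v$ pointwise also fixes $v$. Take $J_i=\{i\}$ for $i\in X$.

For $h\in\operatorname{Sym}(r)$, define $h*v=gv$, where $g$ is any even permutation that agrees with $h$ on $J_v$. For two points $u,v$ the same $g$ can be used, since at least two points lie outside $J_u\cup J_v$. So $v\mapsto h*v$ preserves every orbit on pairs, and in particular is a permutation. Hence $\operatorname{cl}_\Omega(\operatorname{Alt}(r))=\operatorname{Sym}(r)$. ∎

**Rotations.** For continuous groups the obstruction can persist at every size. Let $SO(3)$ rotate a point cloud, with a scalar output. A continuous action on a finite set of hidden neurons is trivial. So the parameters consist of vectors in $\mathbb R^3$, which multiply the inputs, and of fixed scalars.

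Under an invariant Gaussian, the vectors have mean zero and are uncorrelated with the scalars. Negating all of them therefore preserves the distribution, and $F(-x)=F(x)$. No such BNN can predict chirality, at any width or depth.

## 5 Conclusion and limitations

An invariant mean-field Gaussian can reproduce the group average of any network, and of any finite training run, once its hidden neurons distinguish $G$ from larger groups. The number $\kappa(G)$ determines the cost up to a polynomial.

The exponent $C$ is large, and we have not estimated it. The added subnetwork has polynomial depth and skip connections, and its construction uses the classification of finite simple groups. Theorem 3.7(1) concerns exact gradients, a finite horizon and a designed initialization. We do not show that training finds this subnetwork from a random start. The lower bounds assume that the group permutes the hidden neurons, so they do not cover steerable nonlinearities.

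## References

1. M. Dong, A. Flinth, J. E. Gerken. Equivariance and augmentation for Bayesian neural networks. arXiv:2606.26273, 2026.
2. J. E. Gerken, P. Kessel. Emergent equivariance in deep ensembles. ICML, 2024.
3. O. Nordenfors, A. Flinth. Ensembles provably learn equivariance through data augmentation. Preprint, 2024.
4. L. Huang, A. Flinth, J. E. Gerken. Boosting data augmentation with stochastic weight averaging. arXiv:2608.14373, 2026.
5. S. Ravanbakhsh, J. Schneider, B. Póczos. Equivariance through parameter-sharing. ICML, 2017.
6. H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. ICML, 2019.
7. J. Hume, J. Bamberger, M. Bronstein. Symmetry slippage in equivariant ML: creation, computation, and corrections. arXiv:2611.36912, 2026.
8. S. Ravanbakhsh. Universal equivariant multilayer perceptrons. ICML, 2020.
9. B. Bloem-Reddy, Y. W. Teh. Probabilistic symmetries and invariant neural networks. JMLR 21, 2020.
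10. R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
11. J. Kim et al. Learning probabilistic symmetrization for architecture agnostic equivariance. NeurIPS, 2023.
12. R. Cornish. Stochastic neural network symmetrisation in Markov categories. arXiv:2406.11814, 2024.
13. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica 12, 1992.
14. M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. Theory Comput. Syst. 60, 2017.
15. A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. arXiv:2002.06451, 2020.
16. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
17. L. Babai. Graph isomorphism in quasipolynomial time. STOC, 2016.
18. E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. J. Comput. Syst. Sci. 25, 1982.
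19. E. M. Luks. Permutation groups and polynomial-time computation. In *Groups and Computation*, DIMACS 11, 1993.
20. J. D. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
21. P. P. Pálfy. A polynomial bound for the orders of primitive solvable groups. J. Algebra 77, 1982.
22. P. Kleidman, M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.
23. R. Beals, C. Leedham-Green, A. Niemeyer, C. Praeger, Á. Seress. A black-box group algorithm for recognizing finite symmetric and alternating groups, I. Trans. AMS 355, 2003.
24. W. M. Kantor, Á. Seress. *Black Box Classical Groups*. Mem. AMS 149, 2001.
25. L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

## A Proof of Theorem 3.4

The notation in this appendix is local. A *solvable coset* is a set $\sigma S$ of bijections $\Delta\to\Delta'$, where $S\le\operatorname{Sym}(\Delta)$ is solvable. It is stored as $\sigma$ together with generators of $S$. We use the standard polynomial-time routines for orbits, blocks and kernels [19], and the following two results.

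**(L)** Given a solvable coset and corresponding lists of relations of arity at most four on $\Delta$ and $\Delta'$, the isomorphisms in the coset can be computed in polynomial time. They form a solvable coset or the empty set [18, 19].

**(P)** A primitive solvable group of degree $b$ has order at most $b^4$ [21].

**Lemma A.1 (Simple groups).** *Let $T$ be a nonabelian composition factor of a subgroup of $\operatorname{Sym}(n)$.*

1. *$T$ has an $\operatorname{Aut}(T)$-invariant generating set $D$ with $|D|\le n^C$.*
2. *$\operatorname{Aut}(T)=B\operatorname{Inn}(T)$ for some solvable subgroup $B$.*
3. *Suppose the operation $(a,b)\mapsto aba^{-1}$ is transported to a set $D'$ by an unknown bijection $\pi:D\to D'$. From its table, a Las Vegas algorithm with advice depending on $T$ finds, in time $n^C$, a map $\pi\alpha|_D$ with $\alpha\in\operatorname{Aut}(T)$.*

*Proof.* Choose a minimal subgroup of $\operatorname{Sym}(n)$ that maps onto $T$. The stabilizer of a point that it moves is a proper subgroup of index at most $n$. By minimality, its image in $T$ is proper. So $T$ acts faithfully on at most $n$ points.

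By the classification and the known orders and minimal degrees [22, §§5.1–5.3], one of the following holds:

- $|T|\le n^C$;
- $T=\operatorname{Alt}(r)$ with $7\le r\le n$;
- $T$ is classical of dimension at least 9, its natural module has $Q\le n^C$ elements, and $|\operatorname{Out}(T)|\le n^C$.

(1) In the first case take $D=T\setminus\{1\}$, and in the second take the 3-cycles. In the third take the $\operatorname{Aut}(T)$-orbit of a long root element. Such an element is represented by a matrix $u$ with $\operatorname{rank}(u-1)\le2$, so the orbit has at most $Q^4|\operatorname{Out}(T)|$ elements. In each case $D$ generates $T$, by simplicity.

(2) Let $B$ be the normalizer in $\operatorname{Aut}(T)$ of a Sylow 2-subgroup of $\operatorname{Inn}(T)$. The Frattini argument gives the factorization. The group $B\cap\operatorname{Inn}(T)$ has a normal 2-subgroup of odd index, so it is solvable by the Feit–Thompson theorem. The quotient of $B$ by this group is $\operatorname{Out}(T)$, which is solvable by the classification.

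(3) The rows of the table are distinct permutations of $D'$. They generate a group $T'\cong T$, and they identify $D'$ with a subset of $T'$. Any isomorphism $T\to T'$ differs from the one induced by $\pi$ by an automorphism. So its restriction to $D$ has the required form.

If $|T|\le n^C$, we find an isomorphism by trying all images of a generating pair; every finite simple group has such a pair. Otherwise we use constructive recognition, from [23] for alternating groups and [24] for classical groups. These Las Vegas algorithms construct and evaluate an isomorphism with the standard copy, in time polynomial in the input length, the degree or dimension, and the field size. All these quantities are at most $n^C$. ∎

For the next lemma, a *system* $(\Delta,\Omega)$ consists of finite sets $\Delta$ and $\Omega$, where each $a\in\Delta$ acts as a partial permutation of $\Omega$. We require that each connected component $v$ of $\Omega$ is strongly connected and has a marked element $1_v\in\Delta$, which acts as the identity on $v$ and is undefined elsewhere. Isomorphisms of systems preserve the marks and the relation $\{(a,\omega,a\omega)\}$.

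**Lemma A.2 (Lifting).** *Let $(\Delta,\Omega)$ and $(\Delta',\Omega')$ be systems, and let $\Sigma$ be a solvable coset of mark-preserving bijections $\Delta\to\Delta'$. The coset of isomorphisms whose restriction to $\Delta$ lies in $\Sigma$ can be computed in polynomial time.*

*Proof.* Each $s\in\Sigma$ maps components to components through their marks. Call $s$ *good at $v$* if it extends to an isomorphism $(\Delta,v)\to(\Delta',s(v))$.

Let $\sigma S$ be a subcoset of $\Sigma$, and let $W$ be an $S$-invariant set of components. The elements of $\sigma S$ that are good throughout $W$ form a coset or the empty set, because they are the restrictions of isomorphisms between two fixed structures. We compute this set by Luks's recursion.

*One component.* Let $W=\{v\}$ and fix $\omega\in v$. We try each possible image $\omega'\in\sigma(v)$ and take the union of the results.

Put $B_0=\{\omega\}$ and $B_{i+1}=\Delta B_i\supseteq B_i$, and define $B_i'$ likewise from $\omega'$. We maintain the coset of pairs $(s,u_i)$, where $u_i:B_i\to B'_i$ is a bijection that sends $\omega$ to $\omega'$ and respects all transitions from $B_{i-1}$. Since $s$ determines $u_i$, this coset is solvable.

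A pair extends to $B_{i+1}$ exactly when it preserves the relation
$$\{(a,x,b,y)\in(\Delta\times B_i)^2:\ ax\text{ and }by\text{ are defined and equal}\}.$$
The extension is then $u_{i+1}(ax)=s(a)u_i(x)$. It agrees with $u_i$ on $B_i$ because $s(1_v)=1_{\sigma(v)}$. So each round is one application of (L), and $|v|$ rounds suffice.

*Several components.* If $S$ is intransitive on $W$, we process its orbits one after another. Otherwise we choose $b\ge2$ blocks on which $S$ acts primitively. By (P), the kernel of this action has index at most $b^4$. For each coset of the kernel we process the $b$ blocks one after another, and then we combine the results. By induction, there are at most $|W|^5$ calls to the one-component case.

*Lifting.* An isomorphism of components over a given $s$ is determined by the image of one point. We can therefore lift the representative and the generators of the final coset by trial. We also list the at most $|v|$ automorphisms of each component over the identity of $\Delta$, and add them as generators. ∎

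We now prove the theorem.

**Step 1: The set $\Lambda$.** Start with $K_0=K$ and $\Omega_0=\Omega$. Suppose that a nontrivial quotient $K_j$ of $K$ acts on $\Omega_j$. Choose a minimal normal subgroup $N_j$ of $K_j$.

For each $N_j$-orbit $v\subseteq\Omega_j$, let $Z_v$ be the centralizer in $\operatorname{Sym}(v)$ of the group induced by $N_j$. The centralizer of a transitive group is semiregular, so $|Z_v|\le|v|$. Put $Z_j=\bigsqcup_vZ_v$.

If $N_j$ is abelian, then $Z_v$ is the induced group itself, and we put $J_j=E_j=\emptyset$. Otherwise $N_j=\prod_{i\in J_j}T_i$, where all $T_i$ are isomorphic to one simple group $T$. We then fix isomorphisms $\iota_i:T\to T_i$ and put $E_j=\bigsqcup_i\iota_i(D)$.

The group $K_j$ acts on $Z_j$, $J_j$ and $E_j$ by conjugation, and $N_j$ acts trivially on the first two. So we may continue with
$$K_{j+1}=K_j/N_j,\qquad \Omega_{j+1}=Z_j\sqcup J_j .$$
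The process reaches $K_t=1$. Both $t$ and $\sum_j|J_j|$ are at most $\log_2|K|\le n^2$. Since $|\Omega_{j+1}|\le|\Omega_j|+|J_j|$, the $K$-set
$$\Lambda=\bigsqcup_{j\le t}\Omega_j\sqcup\bigsqcup_{j<t}E_j$$
has at most $n^C$ points.

Primes now denote images under $\pi$. From the input we can read the image of every $K$-invariant relation of arity at most three. This includes all the sets above, the identities $1_v\in Z_v$, the partition of $E_j$ by $J_j$, conjugation in $E_j$, and the action of $Z_j\sqcup E_j$ on $\Omega_j$.

For $j=t,\dots,0$ we compute a solvable coset $\Sigma_j$ of bijections $\Omega_j\to\Omega_j'$ such that
$$\pi k|_{\Omega_j}\in\Sigma_j\quad\text{for some }k\in K.\tag{2}$$
The group $K$ fixes $\Omega_t$ pointwise, so $\Sigma_t=\{\pi|_{\Omega_t}\}$ can be read from the input.

Suppose now that $\Sigma_{j+1}=\sigma S$ contains the restriction of $\pi_1=\pi k$. By (L), we may assume that its elements send $J_j$ to $J'_j$ and preserve the set of identities $1_v$. Put $\Delta=\Omega_{j+1}\sqcup E_j$.

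**Step 2: Extension to $\Delta$.** If $N_j$ is abelian, put $\Sigma^\circ=\Sigma_{j+1}$ and $\pi_2=\pi_1$.

Otherwise, apply Lemma A.1(3) to the part of $E'_j$ indexed by each $i'\in J'_j$. This gives maps $\iota'_{i'}:D\to E'_j$. Let $\Sigma^\circ$ consist of the bijections $\Delta\to\Delta'$ that equal some $s\in\Sigma_{j+1}$ on $\Omega_{j+1}$, and that act on $E_j$ by
$$\iota_i(a)\longmapsto\iota'_{s(i)}(b_i(a))$$
for some choice of $b_i\in B$. This is a coset of the solvable group $B^{J_j}\rtimes S$.

By Lemma A.1(3), we have $\pi_1\iota_i=\iota'_{\pi_1(i)}\alpha_i$ on $D$, for some $\alpha_i\in\operatorname{Aut}(T)$. By Lemma A.1(2), there is $t_i\in T$ such that $\alpha_i\circ\operatorname{inn}(t_i)\in B$. Let $h\in K$ be a lift of $\prod_i\iota_i(t_i)\in N_j$, and put $\pi_2=\pi_1h$. Since $h$ acts trivially on $\Omega_{j+1}$, we obtain $\pi_2|_\Delta\in\Sigma^\circ$. The algorithm does not need to know $\pi_2$.

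**Step 3: Extension to $\Omega_j$.** Let the elements of $J_j$ act as empty maps. Then $(\Delta,\Omega_j)$ is a system whose components are the $N_j$-orbits. Lemma A.2 computes the coset of all isomorphisms over $\Sigma^\circ$. This coset contains the restriction of $\pi_2$.

We claim that it is solvable. Let $u$ be an automorphism of the system that fixes $\Delta$ pointwise. It preserves each orbit $v$, since it fixes $1_v$. On $v$ it commutes with $N_j$, whose action is generated by $E_j$ in the nonabelian case and by $Z_v$ in the abelian case. Hence $u|_v\in Z_v$. It also commutes with $Z_v$, so $u|_v$ lies in the centre of $Z_v$.

The kernel of restriction to $\Delta$ is therefore abelian, and the image is solvable. This proves the claim. Restricting the coset to $\Omega_j$ gives $\Sigma_j$, and (2) holds.

**Step 4: Conclusion.** Use (L) to find $\tau\in\Sigma_0$ that sends each $K$-orbit $O\subseteq\Omega^2$ to $\pi(O)$. Such a $\tau$ exists by (2). Then $\pi^{-1}\tau$ lies in the 2-closure of $K$, which is $K$.

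The algorithm runs in time $n^C$, with advice of size $n^C$ that depends only on $K$. Polynomially many repetitions of its Las Vegas steps reduce the failure probability below $1/M!$. There are at most $M!$ inputs, so one choice of the random bits works for all of them, as in [25]. Fixing these bits and the advice gives the circuit. ∎

## B Proof of Theorem 3.3

Let $K$ be the 2-closure of $G$ on $\Omega$, and take $\Lambda$ from Theorem 3.4. Then $G$ acts on $\Lambda$ through $K$.

We include an integer parameter $L\ge1$. Each multiplication by $\gamma$ below is performed by a chain of $L$ linear neurons with weights $\gamma^{1/L}$. Theorem 3.3 uses $L=1$.

**Step 1: The network.** Define
$$\operatorname{clip}(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1),$$
$$\operatorname{gate}(u,t)=\mathrm{ReLU}(t-\gamma(1-u))-\mathrm{ReLU}(-t-\gamma(1-u)).$$
For $u\in[0,1]$ we have $|\operatorname{gate}(u,t)|\le|t|$. For $u\in\{0,1\}$ and $|t|\le\gamma$ we have $\operatorname{gate}(u,t)=ut$.

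In the following list, $G$ permutes the indices $\lambda,\mu,\nu\in\Lambda$ and $\alpha\in X\sqcup Y$. All other indices, including $\omega\in X\sqcup Y$, are labels on which $G$ acts trivially.

1. A linear neuron with no incoming edges outputs its bias $\xi_\lambda$.
2. Compute $r_\lambda=1+\sum_{\mu\ne\lambda}\operatorname{clip}(\gamma(\xi_\lambda-\xi_\mu))$. For $i\in[M]$, compute $P_{\lambda i}=\operatorname{clip}(r_\lambda-i+1)-\operatorname{clip}(r_\lambda-i)$.
3. For each $K$-orbit $O\subseteq\Lambda^3$ and all $i,j,l\in[M]$, compute
$$\sum_{(\lambda,\mu,\nu)\in O}\mathrm{ReLU}(P_{\lambda i}+P_{\mu j}+P_{\nu l}-2).$$
4. Feed these values into a ReLU implementation of the circuit of Theorem 3.4, with outputs $Q_{\omega i}=\mathbf 1[\tau(\omega)=i]$.
5. Compute $U_{\alpha\omega}=\operatorname{clip}\big(\sum_i\mathrm{ReLU}(P_{\alpha i}+Q_{\omega i}-1)\big)$.
6. For $\omega\in X$, compute $\hat x_\omega=\sum_{\alpha\in X}\operatorname{gate}(U_{\alpha\omega},x_\alpha)$. Evaluate $\hat y=f(\hat x;\theta)$ on neurons fixed by $G$.
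7. At $\alpha\in Y$, output $\sum_{\omega\in Y}\operatorname{gate}(U_{\alpha\omega},\hat y_\omega)$.

This is a $G$-network with at most $n^CL$ additional neurons. Its additional parameters are $a=(\xi,w)$, where $w\in\mathbb R^m$ and $m\le n^CL$. The list specifies a $G$-invariant nominal value $\bar w$, with $\|\bar w\|\le W:=(M+2)\gamma^{1/L}$.

Let $\zeta_\gamma$ be the natural parameter of
$$\xi\sim\mathcal N(0,I),\qquad w\sim\mathcal N(\bar w,\delta^2I),\qquad\delta=\gamma^{-1}(8W)^{-m}.$$
This distribution is invariant.

**Step 2: The group element.** Almost surely the $\xi_\lambda$ are distinct. Let $\pi:\Lambda\to[M]$ be their ranking, and let $\tau$ be the output of the Boolean circuit on the relations $\pi(O)$. Define $g(a)\in\bar G$ as the restriction of $\pi^{-1}\tau\in K$ to $X\sqcup Y$.

For $k\in K$, replacing $\xi$ by $k\xi$ replaces $\pi$ by $\pi k^{-1}$. This leaves every $\pi(O)$ unchanged, and hence also $\tau$. Therefore
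$$g(k\xi)=k\,g(\xi).\tag{3}$$
The standard Gaussian is $K$-invariant, so $g$ is uniform on $\bar G$.

**Step 3: The error.** We prove a uniform version of (1), which is needed in Appendix D.

**Lemma B.1.** *Inequality (1) holds with $\zeta_\gamma$ replaced by $\zeta_\gamma+e$, for any $\|e\|\le1/4$. The constant $A$ is uniform in $e$, $\gamma$ and $L$, and in $\eta$ over compact subsets of $H$.*

*Proof.* Under $\zeta_\gamma+e$, the $\xi_\lambda$ are independent, with bounded means and with variances in $[2/3,2]$. A coordinate $w_i$ whose natural parameters are shifted by $(e_1,e_2)$ has variance and mean
$$\frac{\delta^2}{1-2e_2\delta^2}\qquad\text{and}\qquad\frac{\bar w_i+e_1\delta^2}{1-2e_2\delta^2}.$$
So its standard deviation is at most $2\delta$, and its mean is within $\delta$ of $\bar w_i$.

*Nominal weights.* Let $s$ be the number of neurons of $f$. Consider the event that all gaps $|\xi_\lambda-\xi_\mu|$, $\lambda\neq\mu$, are at least $1/\gamma$, and that $\|f(\cdot\,;\theta)\|_R\le\gamma$. On this event, with $w=\bar w$, item 2 gives $P_{\lambda i}=\mathbf 1[\pi(\lambda)=i]$. Item 3 then gives the relations $\pi(O)$, and item 5 gives $U_{\alpha\omega}=\mathbf 1[\alpha=g\omega]$. So for $\|x\|\le R$ we have $\hat x=g^{-1}x$, and the output is exactly $gf(g^{-1}x;\theta)$.

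Off this event we still have $U_{\alpha\omega}\in[0,1]$, so both functions are bounded by $A(1+\|\theta\|)^s$. The gap condition fails with probability at most $A/\gamma$, independently of $\theta$. The indicator that the second condition fails is at most $A(1+\|\theta\|)^s/\gamma$. Hence the $p$-th moment of the error at $w=\bar w$ is at most $A/\gamma$.

*Random weights.* Put $u=\sum_i|w_i-\bar w_i|$. The Lipschitz constant of an output in $w_i$ is bounded by a sum over directed paths of products of absolute parameter values, with the factor $w_i$ omitted. A path is determined by the parameters it uses. These are a subset of the $m$ coordinates of $w$, at most $s$ coordinates of $\theta$, and at most one coordinate of $\xi$. Therefore
$$\|\tilde f(\cdot\,;\xi,w,\theta)-\tilde f(\cdot\,;\xi,\bar w,\theta)\|_R\le A(1+\|\xi\|)(1+\|\theta\|)^s\,(2W+2u)^m\,u .$$

We have $(2W+2u)^m\le(2W)^me^{mu}$. Since $\delta\le m^{-2}$, the quantity $mu$ is at most the average of the variables $|w_i-\bar w_i|/\delta$. By Jensen's inequality, each moment of $e^{mu}$ is bounded uniformly. Also $\|u\|_{L^{2p}}\le Am\delta$.

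By independence and the Cauchy–Schwarz inequality, the right-hand side has $L^p$ norm at most $A(2W)^mm\delta\le A/\gamma$. Adding the two errors proves the lemma. ∎

Taking $e=0$ gives (1). The claim about predictive maps follows from the case $p=1$, since $g$ is uniform on $\bar G$ and independent of $\theta$. ∎

## C Proof of Theorem 3.5

**(1)** The upper bound is Theorem 3.3, applied to a set $\Omega$ that attains $\kappa(G)$.

For the lower bound, let $x_0=(1,\dots,|X|)$ and $y_0=(1,\dots,|Y|)$. On the set $\mathcal P$ of all rearrangements of $x_0$, define $\varphi(gx_0)=gy_0$ for $g\in G$, and $\varphi=0$ elsewhere. This map is well defined and $G$-equivariant.

Membership in a permutation group can be tested, and an action evaluated, in polynomial time [19]. Encoding the input as in item 2 of Appendix B, we obtain a network with at most $d^C$ neurons that computes $\varphi$ on $\mathcal P$. Give it small enough variances that $F_\eta$ is within $1/10$ of $\varphi$ on $\mathcal P$. Then so is $\mathcal S_GF_\eta$.

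Suppose that $\tilde\eta\in H_G$, on a $G$-network with neuron set $V$, satisfies $\|\tilde F_{\tilde\eta}-\mathcal S_GF_\eta\|_d\le1/3$. Then $\tilde F_{\tilde\eta}$ differs from $\varphi$ by less than $1/2$ on $\mathcal P$.

If $|V|<\kappa(G)$, there is some $h\in\operatorname{cl}_V(G)\setminus G$. Either $\varphi(hx_0)=0$, or $h$ agrees with some $g\in G$ on $X$ and differs from it on $Y$. In both cases
$$\|\varphi(hx_0)-h\varphi(x_0)\|\ge1 .$$
But Proposition 3.2 gives $\tilde F_{\tilde\eta}(hx_0)=h\tilde F_{\tilde\eta}(x_0)$, a contradiction. Hence $|V|\ge\kappa(G)$. For an arbitrary invariant Gaussian, the same argument gives $|V|+|V|^2\ge\kappa(G)$.

**(2)** A uniform limit of $\operatorname{cl}_V(G)$-equivariant maps is $\operatorname{cl}_V(G)$-equivariant. So Proposition 3.2 gives $|V|\ge\kappa_\varphi$.

Conversely, apply Theorem 3.3 to a set $\Omega$ that attains $\kappa_\varphi$. Let $q_\eta$ concentrate at weights that compute $\varphi$, and then take $\gamma$ large. The predictive maps approach $\mathcal S_{\bar G}\varphi=\varphi$, and the network does not depend on $\eta$ or $\gamma$. ∎

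## D Proof of Theorem 3.7

Here $\bar G=G$. Let $r(\theta)$ and $\tilde r(a,\theta)$ be the average losses of $f$ and $\tilde f$ on $\mathcal D_{\rm aug}$. The dataset and the loss are invariant, so $gf(g^{-1}\cdot\,;\theta)$ has average loss $r(\theta)$ for every $g\in G$. Assumption 3.6, Hölder's inequality and Lemma B.1 with $p=2$ and $p=4$ give
$$\|\tilde r-r\|_{L^1}\le A\gamma^{-1/2},\qquad\|\tilde r-r\|_{L^2}\le A\gamma^{-1/4}.\tag{4}$$
These bounds have the same uniformity as Lemma B.1, and $A$ does not depend on $N$.

**(1) Dynamics.** Take $L=1$, so that the network does not depend on $\gamma$. Fix a compact convex neighbourhood of $\{\eta_0,\dots,\eta_T\}$ in $H$. Consider a point $(\zeta_\gamma+e,\eta)$, with $\eta$ in this neighbourhood and $\|e\|\le1/4$.

In natural parameters, the gradient of an expectation $\mathbb E_q\psi$ is the covariance of $\psi$ with the sufficient statistics. The gradient of $D_{\rm KL}(q\Vert p_0)$ is the covariance of $\log(q/p_0)$ with them. The KL term is a sum over coordinates.

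*Original parameters.* The KL gradients of the two objectives agree, and the statistics $(\theta_i,\theta_i^2)$ have bounded variance. By (4),
$$\|\nabla_\eta\tilde{\mathcal L}_\beta(\zeta_\gamma+e,\eta)-\nabla\mathcal L_\beta(\eta)\|\le A\gamma^{-1/4}.\tag{5}$$

*Additional parameters.* The statistics $(\xi_\lambda,\xi_\lambda^2)$ have bounded variance. The statistics $(w_i,w_i^2)$ have standard deviation at most $AW\delta\le A/\gamma$. All of them are independent of $r(\theta)$. So their covariances with $\tilde r$ equal their covariances with $\tilde r-r$, which are at most $A\gamma^{-1/4}$ in absolute value.

For a coordinate $w_i$, the log density ratio is $-(w_i-\mu_i)^2/(2\sigma_i^2)+w_i^2/2$ plus a constant. It has bounded variance, so the KL gradient is at most $A/\gamma$. For $\xi$, the KL gradient is a fixed smooth function of $e$ that vanishes at $e=0$. Altogether,
$$\|\nabla_\zeta\tilde{\mathcal L}_\beta(\zeta_\gamma+e,\eta)\|\le A(\|e\|+\gamma^{-1/4}).\tag{6}$$

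*Induction.* Write $\tilde\eta_t=(\zeta_\gamma+e_t,\eta'_t)$ and $\epsilon_t=\|e_t\|+\|\eta'_t-\eta_t\|$, so that $\epsilon_0=0$. The objective $\mathcal L_\beta$ is smooth on $H$. While the iterates remain in the region above, (5) and (6) give
$$\epsilon_{t+1}\le A(\epsilon_t+\gamma^{-1/4}).$$
For large $\gamma$, induction shows that they do remain there, and that $\epsilon_t\le A\gamma^{-1/4}$ for $t\le T$. The constant now depends on $T$.

By [1, Theorem 3.7(iii)], gradient descent with an invariant prior and an invariant likelihood preserves $H_G$ when the group permutes the parameters. So $\tilde\eta_t\in H_G$. In particular, the law of $\xi$ is $G$-invariant at every step, and $g$ remains uniform on $G$ by (3). Lemma B.1 gives
$$\|\tilde F_{\tilde\eta_t}-\mathcal S_GF_{\eta'_t}\|_R\le A/\gamma .$$
By the covariance formula, $\eta\mapsto F_\eta$ is locally Lipschitz in $\|\cdot\|_R$. Replacing $\eta'_t$ by $\eta_t$ proves the claim.

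**(2) Objective.** Take $L=\lceil\log_2\gamma\rceil$ and $n=\kappa(G)$. Then $W\le n^C$, and both $m$ and $\log(1/\delta)$ are at most $n^C\log\gamma$. The biases $\xi$ are distributed according to the prior, so
$$D_{\rm KL}(q_{\zeta_\gamma}\Vert\mathcal N(0,I))=\sum_{i=1}^m\Big(\frac{\bar w_i^2+\delta^2-1}{2}+\log\frac1\delta\Big)\le n^C\log^2\gamma .$$
Evaluating $\tilde{\mathcal L}_\beta$ at $(\zeta_\gamma,\eta)\in H_G$ and using the first bound in (4) completes the proof. ∎
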